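# Scale-Free Uniform Designs: Tight Bounds on Connected Pareto Fronts

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiobjective optimization (MOO) often summarizes a Pareto front by $K$ points with a small fill distance. The known constant-factor guarantees for such designs hold for one choice of the objectives' units. We determine how far they extend to a single design that must serve all units.

Fix the number $m\ge2$ of objectives and a factor $1\le R\le K$. On compact, connected fronts, coming within a factor $R$ of the best $K$-point fill distance under every rescaling takes
$$\Theta\big((K/R)(\log 2K/\log 2R)^{m-2}\big)$$
points in the worst case. With $K$ points, the best worst-case factor is therefore $\Theta((\log K/\log\log K)^{m-2})$. A constant factor is possible for two objectives and impossible for three or more, even for linear programs. Without connectedness and for $m\ge3$, the worst-case number of points lies between $\Omega(K^{2-2/m})$ and $O(K^2)$. For $m=3$ it is $K^{3/2}$ up to logarithmic factors.

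## 1 Introduction

MOO supports decisions that trade off quantities such as cost, weight, accuracy and fairness. A problem with $m$ objectives has the form
$$\min_{x\in\mathcal X} f(x)=(f_1(x),\dots,f_m(x)).$$
A vector $y$ *dominates* $y'$ if $y\le y'$ in every coordinate and $y\neq y'$. The attainable objective vectors that are not dominated form the Pareto front (PF).

A PF is usually infinite, so it is represented by a finite design. Zhang et al. [1] judge a design by its *fill distance* (FD), the largest distance from a point of the PF to the design. They propose the max-packing design as a surrogate, with a fill distance at most four times the optimum on a compact, connected PF.

This guarantee refers to one Euclidean metric, but the objectives have unrelated units. Zhang et al. stress that their method handles objectives of different scales, and it does so by computing a design for the scale it is given. That design can be poor after a change of units, or for a user who weighs the objectives differently.

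We ask whether the guarantee can be strengthened so that *one design is rate-optimal for all scales at once*. The contributions, all for fixed $m$, are as follows.

1. We show that this strengthening is impossible for $m\ge3$. On the PFs of some linear programs, every size-$K$ design loses a factor $\Omega((\log K/\log\log K)^{m-2})$ under some rescaling, however the design is computed.
2. We construct designs that match this bound on every compact, connected PF. More generally, we determine the worst-case trade-off between size and accuracy on such PFs up to constants.
3. We show that the worst-case cost in size becomes polynomial when the PF may be disconnected. The size exponent is $3/2$ for three objectives and tends to $2$ as $m$ grows.

**Notations.** A PF $\mathcal T\subset\mathbb R^m$ is a nonempty compact set in which no point dominates another. A design $\mathbb Y$ is a nonempty finite subset of $\mathcal T$. Logarithms have base 2, $[n]=\{1,\dots,n\}$, and $e_j$ is the $j$th unit vector. The positive constants $c_m,C_m$, and those hidden in $O,\Omega,\Theta$, depend only on $m$.

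## 2 Related works

We review three lines of work. To our knowledge, none of them bounds the cost of serving all scales on a general PF.

### 2.1 Uniform designs in one metric

Coverage and uniformity of Pareto representations were formalized by Sayın [2]. For a fixed metric, greedy packing approximates the optimal FD within a factor 2 [3, 4]. A suitably chosen max-packing design has an FD no larger than its separation distance [5]. Recent work studies the axioms and complexity of these criteria [6], and steers scalarization weights towards uniform spacing [7]. Our designs must be chosen before the metric is known.

### 2.2 One design for many criteria

In a cube, $K$ points can meet every axis-parallel box of volume at least a constant times $1/K$ [8]. Such sets have a rate-optimal FD under all coordinate weights. Maximum projection designs [9] also address unknown weights in a cube. Our lower bound shows that PFs behave differently.

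Simultaneous coresets [10] vary the clustering cost while keeping the metric fixed. Chakrabarty et al. [11] study the complexity of clustering under a finite list of metrics. Multiplicative approximate Pareto sets [12] are invariant under rescaling, but they control dominance rather than FD.

### 2.3 Geometry of antichains

Engel et al. [13] split a finite weak antichain in $\mathbb Z^n$ into $n$ parts, each of which projects injectively along one axis. Lemma 8 below is a selection version of that idea and uses their height function. We also use the shifting technique [14], monotone subsequences [15] and heavy paths [16]. Two further devices are standard, and both appear in [6]: lifting a set into a hyperplane to make it a PF, and identifying a biobjective PF with a subset of a line.

## 3 Pareto objectives with scale-free designs

All proofs are given in Appendix A.

### 3.1 FD under rescaled objectives

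For $w\in(0,\infty)^m$, let $\rho_w(y,y')=\big(\sum_i w_i^2(y_i-y_i')^2\big)^{1/2}$. Define
$$\mathrm{FD}_w(\mathbb Y)=\max_{y\in\mathcal T}\min_{y'\in\mathbb Y}\rho_w(y,y'),\qquad d_w(K)=\min_{|\mathbb Y|\le K}\mathrm{FD}_w(\mathbb Y).$$

**Definition 1 (Scale-free design).** A design $\mathbb Y$ is *$(K,R)$-scale-free* if
$$\mathrm{FD}_w(\mathbb Y)\le R\,d_w(K)\qquad\text{for all }w\in(0,\infty)^m .$$

The benchmark $d_w(K)$ may use a different design for each $w$. The size of $\mathbb Y$ need not equal $K$. Max-packing designs can be far from scale-free, even on the flat benchmark DTLZ1.

**Proposition 2.** *Let $\mathcal T=\{y\in\mathbb R^3_{\ge0}:y_1+y_2+y_3=1/2\}$ and $K=(H+1)(H+2)/2$ for an integer $H\ge1$. The grid $\mathcal T\cap\frac1{2H}\mathbb Z^3$ is a size-$K$ max-packing design. It is not $(K,R)$-scale-free for any $R<\sqrt{K/2}$.*

### 3.2 The optimal trade-off on connected PFs

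Put
$$\Phi(K,R)=\frac KR\left(\frac{\log 2K}{\log 2R}\right)^{m-2}.$$

**Theorem 3 (Size versus accuracy).** *Let $m\ge2$ and $1\le R\le K$.*

1. *Every connected PF has a $(K,R)$-scale-free design with at most $C_m\Phi(K,R)$ points.*
2. *Some $m$-objective linear program has a compact, connected PF on which every $(K,R)$-scale-free design has at least $c_m\Phi(K,R)$ points.*

Taking $R=1$ shows that matching the best $K$-point design at every scale costs $\Theta(K\log^{m-2}2K)$ points in the worst case. Keeping the budget at $K$ points gives the counterpart of the factor 4 in [1].

**Corollary 4 (Optimal factor for $K$ points).** *Let $m\ge3$ and $\Psi(K)=(\log K/\log\log K)^{m-2}$.*

1. *For all large $K$, every connected PF has a $(K,C_m\Psi(K))$-scale-free design with at most $K$ points.*
2. *For all large $K$, the PF of some linear program has no $(K,c_m\Psi(K))$-scale-free design with at most $K$ points.*
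3. *There is a single connected PF that has no such design for infinitely many $K$.*

**Remark.** The Euclidean norm is not essential. Any norm that depends only on the absolute values of the coordinates lies between $\max_iw_i|v_i|$ and $\sum_iw_i|v_i|$, where $w_i=\|e_i\|$. A $(K,R)$-scale-free design is therefore within a factor $mR$ of the $K$-point optimum for all these norms at once.

### 3.3 Biobjective and disconnected PFs

For two objectives, the best constant can be found exactly.

**Theorem 5 (Biobjective PFs).** *For $m=2$, every connected PF has a $(K,2)$-scale-free design with at most $K$ points. For odd $K$, no smaller factor works for all connected PFs.*

Connectedness is what keeps the cost in Theorem 3 polylogarithmic.

**Theorem 6 (Arbitrary compact PFs).** *Let $m\ge3$, and let $d$ be the largest power of two with $d\le m-1$, so that $d\ge m/2$.*

1. *For all $K,R\ge1$, there is a finite PF on which every $(K,R)$-scale-free design has at least $c_mK^{2-1/d}$ points.*
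2. *Every PF has a $(K,1)$-scale-free design with at most $C_mK^2$ points.*
3. *For $m=3$, every PF has such a design with $O(K^{3/2}\log^4 2K)$ points.*

The lower bound does not depend on $R$. On disconnected PFs, accepting a larger factor does not remove the polynomial cost.

## 4 Construction of a scale-free design

Definition 1 is invariant under translating and rescaling the coordinates, so assume $\mathcal T\subset[0,1]^m$. For a *level* $t\in\mathbb Z_{\ge0}^m$, divide the $i$th side of the cube into $2^{t_i}$ equal closed intervals. The resulting boxes are the *$t$-cells*. Let $N(t)$ be the number of $t$-cells that meet $\mathcal T$. Then $N(t)\le N(t')$ whenever $t\le t'$. Put
$$B=(16\sqrt m+2)^mK .$$

**Lemma 7 (From weights to levels).** *If $r=d_w(K)>0$, there is a level $s$ with $N(s)\le B$ and $w_i2^{-s_i}\le r/(4\sqrt m)$ for all $i$.*

On a connected PF, one could take a point from each occupied cell at each maximal level with $N(s)\le B$. This uses $O(K\log^{m-1}2K)$ points. We improve on it in two ways. Non-dominance lets us select points without knowing the scale of one coordinate. Connectedness lets us select them from sparse slices only.

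Let $A\subset\mathbb R^n$ be a PF. An *$i$-column* is a set
$$\{v:\alpha_k\le v_k\le\beta_k\text{ for all }k\ne i\}.$$
Its *height* is
$$h=\min\{v_i: v\in A,\ v_k\le\beta_k\text{ for }k<i,\ v_k\le\alpha_k\text{ for }k>i\},$$
with $h=0$ if no such $v$ exists. If the column meets $A$, its *pivot* is a point of $A$ in the column that minimizes $|v_i-h|$.

**Lemma 8 (Pivots).** *Suppose $u\in A$ lies in the box $\prod_k[\alpha_k,\beta_k]$. For some $i$, the pivot $p$ of the $i$-column with these sides satisfies $|p_k-u_k|\le2(\beta_k-\alpha_k)$ for all $k$.*

**The design.** Let $\mathcal T$ be connected, with every coordinate projection equal to $[0,1]$. Then $N(t)\ge2^{t_i}$ for all $t$ and $i$. Put $q=\lfloor\log2R\rfloor$, so that $q\ge1$ and $R<2^q\le2R$. Fix a shift $\theta\in[0,2^q)$.

Start with an arbitrary point $y^\circ\in\mathcal T$. Call $(j,i,\tau)$ *admissible* if $i\ne j$, the level $\tau$ has all its entries divisible by $q$, $\tau_i=\tau_j=0$, and $N(\tau)\le B$. For every admissible triple, do the following.

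1. Let $\sigma\ge0$ be the largest integer with $N(\tau+\sigma e_j)\le B$.
2. For each $z\in\theta+2^{q-\sigma}\mathbb Z$, form the slice $\{y\in\mathcal T:y_j=z\}$. If it is nonempty, it is a PF in the other $m-1$ coordinates.
3. Each $\tau$-cell that meets this slice determines an $i$-column for the slice. Add the pivot of that column to the design.

Call the result $\mathbb Y_\theta$. Every $\mathbb Y_\theta$ is $(K,R)$-scale-free, and a suitable $\theta$ gives the size in Theorem 3.

## 5 Hard instances

The hard PF consists of many combs on a common base. Each comb accounts for a constant share of the budget at its own scale. Its share decays geometrically at the other scales.

Let $n=m-2\ge1$, and put
$$b=\lfloor4\sqrt m\,R\rfloor+1\ge7,\qquad M=\frac{K}{2\cdot6^n},\qquad J=\left\lfloor\frac{\log(K/2)}{3n\log b}\right\rfloor .$$
Assume $J\ge1$. The combs are indexed by $j\in\mathcal J=\{J,\dots,2J-1\}^n$, and we write $|j|=\sum_kj_k$. The roots and the length of the teeth of comb $j$ are
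$$\Gamma_j=2j+\prod_{k=1}^n\big(b^{-j_k}\mathbb Z\cap[0,1)\big),\qquad L_j=M(2/b)^{|j|}.$$
With $\Omega=[0,4J]^n$, the *skeleton* is
$$S=(\{0\}\times\Omega)\ \cup\ \bigcup_{j\in\mathcal J}\big([0,L_j]\times\Gamma_j\big)\ \subset\ \mathbb R\times\mathbb R^n .$$

We realize a thin neighbourhood of $S$ by a linear program. Let $\eta=b^{-2J}$, $G=\eta\mathbb Z^n\cap\Omega$ and $\varepsilon=\eta^2/(2M)$. Each $\Gamma_j$ lies in $G$. For $\gamma\in G$, put $L(\gamma)=L_j$ if $\gamma\in\Gamma_j$, and $L(\gamma)=0$ if $\gamma$ is not a root. Define
$$\ell_\gamma(v)=2\langle\gamma,v\rangle-\|\gamma\|^2-(8J+1)\sum_kv_k .$$
The program has the $m$ objectives $(x,v_1,\dots,v_n,z)$:
$$
\begin{aligned}
\min\ &(x,v,z)\\
\text{s.t. }&x\ge0,\quad v\in\Omega,\\
&z\ge\ell_\gamma(v),\quad z\ge\ell_\gamma(v)+\varepsilon(L(\gamma)-x)\qquad(\gamma\in G).
\end{aligned}\tag{1}
$$

**Lemma 9.** *The PF of (1) is the graph of a continuous function $z=\varphi(x,v)$ over a compact, connected set $D\supset S$. For every $(x,v)\in D$, there is a point $(x,\gamma)\in S$ with $\|v-\gamma\|\le\sqrt n\,\eta$.*

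## 6 Conclusions and further works

**Conclusions.** On compact, connected PFs, the constant-factor FD guarantee of [1] can be made independent of units for two objectives, but not for more. For fixed $m\ge3$, each objective beyond the second costs a factor of order $\log K/\log\log K$ in the worst case, even for linear programs.

**Further works.** Our construction assumes access to the PF, and its constants grow quickly with $m$. We have not turned it into an efficient scalarization method. For disconnected PFs, the exact exponent for $m\ge4$ and the need for the logarithms at $m=3$ remain open.

## A Complete proofs of theoretical results

### A.1 The max-packing grid (Proposition 2)

By Oler's inequality [17], an equilateral triangle of side $\lambda$ contains at most $(\lambda+1)(\lambda+2)/2$ points at mutual distances at least 1. Hence no $K$ points of $\mathcal T$ are better separated than the grid.

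Take $w=(1,\delta,\delta)$. The first coordinates of the grid are multiples of $1/(2H)$, so its FD is at least $1/(4H)$. Choosing $K$ points with evenly spaced first coordinates gives $d_w(K)\le1/(4K)+\delta$. Letting $\delta\to0$ forces $R\ge K/H\ge\sqrt{K/2}$. ∎

### A.2 The upper bound on connected PFs

*Proof of Lemma 7.* Let $s_i\ge0$ be the least integer with $w_i2^{-s_i}\le r/(4\sqrt m)$. If $s_i>0$, the $i$th projection of a $\rho_w$-ball of radius $r$ has length
$$2r/w_i<16\sqrt m\,2^{-s_i}.$$
It therefore meets at most $16\sqrt m+2$ of the intervals in that coordinate. If $s_i=0$, there is only one interval. Since $K$ such balls cover $\mathcal T$, we get $N(s)\le B$. ∎

*Proof of Lemma 8.* For $0\le i\le n$, put $c^{(i)}=(\beta_1,\dots,\beta_i,\alpha_{i+1},\dots,\alpha_n)$. Let $i\ge1$ be the least index such that some $v\in A$ satisfies $v\le c^{(i)}$. It exists because $u\le c^{(n)}$. The height $h$ of the $i$-column is then attained by some $v\in A$, and $h\le\beta_i$.

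Suppose $h<\alpha_i$. Then $v\le c^{(i-1)}$. For $i>1$, this contradicts the choice of $i$. For $i=1$, it makes $v$ dominate $u$. Thus $h\in[\alpha_i,\beta_i]$.

Since $u$ lies in the column, its pivot $p$ satisfies $|p_i-h|\le|u_i-h|\le\beta_i-\alpha_i$. This gives the bound in coordinate $i$. In every other coordinate, both $p_k$ and $u_k$ lie in $[\alpha_k,\beta_k]$. ∎

*Proof of Theorem 3(1).* A one-point PF is trivial. Otherwise, delete the coordinates that are constant on $\mathcal T$. At least two remain, and $\Phi$ does not increase because $R\le K$. By connectedness, we may rescale so that every projection is $[0,1]$. Consider the design $\mathbb Y_\theta$ of Section 4.

**Part 1: size.** In an admissible triple, the entries of $\tau$ are at most $\log B$. So there are at most $m(m-1)(1+\log B/q)^{m-2}$ admissible triples.

Fix one of them. Each slice and $\tau$-cell used in step 3 have a common point. That point lies in a $(\tau+\sigma e_j)$-cell contained in the $\tau$-cell. Charge the pivot to this smaller cell. Its $j$th side has length $2^{-\sigma}$, while the slices are $2^{q-\sigma}>2^{-\sigma}$ apart. Hence no cell is charged twice.

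Choose $\theta$ uniformly in $[0,2^q)$. As $2^q$ is a multiple of the slice spacing, a given cell meets a slicing hyperplane with probability $2^{-q}<1/R$. At most $B$ cells of this level meet $\mathcal T$. Summing over the triples, we find a $\theta$ with
$$|\mathbb Y_\theta|\le1+m(m-1)\Big(1+\frac{\log B}{q}\Big)^{m-2}\frac BR\le C_m\Phi(K,R).$$

**Part 2: coverage.** Fix $\theta$, $w$ and $y\in\mathcal T$. Since $\mathcal T$ is infinite, $r=d_w(K)>0$. Take $s$ from Lemma 7. It suffices to find $p\in\mathbb Y_\theta$ with
$$|p_k-y_k|\le2\cdot2^{q-s_k}\qquad\text{for all }k,\tag{2}$$
because then $w_k|p_k-y_k|\le Rr/\sqrt m$ and $\rho_w(p,y)\le Rr$.

Let $V$ be a closed box containing $y$ whose $k$th side joins consecutive points of $\theta+2^{q-s_k}\mathbb Z$. If $\mathcal T$ misses the boundary of $V$, connectedness gives $\mathcal T\subset V$, and $p=y^\circ$ satisfies (2).

Otherwise, there are $u\in\mathcal T\cap V$ and $j$ with $u_j\in\theta+2^{q-s_j}\mathbb Z$. Put $t_j=0$ and $t_k=q\lfloor s_k/q\rfloor$ for $k\ne j$. Apply Lemma 8 to the slice through $u$ and a $t$-cell containing $u$, ignoring coordinate $j$. We obtain an index $i\neq j$ and a pivot $p$ with $p_j=u_j$ and
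$$|p_k-u_k|\le2\cdot2^{-t_k}\le2^{q-s_k}\qquad(k\ne j).$$
Since $u,y\in V$, the point $p$ satisfies (2).

It remains to see that $p$ was selected. Let $\tau$ be $t$ with its $i$th entry set to zero. Then $\tau+s_je_j\le s$, so $(j,i,\tau)$ is admissible and $\sigma\ge s_j$. Hence $u_j\in\theta+2^{q-\sigma}\mathbb Z$, and step 3 adds $p$. ∎

### A.3 The lower bound on connected PFs

*Proof of Lemma 9.* Put $\psi=\max_\gamma\ell_\gamma$ and
$$X(v)=\max_{\gamma\in G}\Big[L(\gamma)-\frac{\psi(v)-\ell_\gamma(v)}{\varepsilon}\Big].$$
The function $X$ is continuous and nonnegative. The least feasible $z$ in (1) is
$$\varphi(x,v)=\psi(v)+\varepsilon\max\{X(v)-x,0\}.$$
Every $\ell_\gamma$ has a negative coefficient on each $v_k$, so $\varphi$ is strictly decreasing in each $v_k$. In $x$, it is strictly decreasing up to $X(v)$ and constant afterwards.

A Pareto optimal point must therefore have $z=\varphi(x,v)$ and $x\le X(v)$. Conversely, let $(x,v,z)$ satisfy these conditions, and let $(x',v',z')\le(x,v,z)$ be feasible. Then
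$$z'\ge\varphi(x',v')\ge\varphi(x',v)\ge\varphi(x,v)=z\ge z'.$$
Equality holds throughout, which forces $v'=v$ and $x'=x$. So the PF is the graph of $\varphi$ over
$$D=\{(x,v):v\in\Omega,\ 0\le x\le X(v)\},$$
which is compact and connected.

Expanding the squares gives
$$\psi(v)-\ell_\gamma(v)=\|v-\gamma\|^2-\operatorname{dist}(v,G)^2 .$$
Hence $X(\gamma)\ge L(\gamma)$ for $\gamma\in G$, and $S\subset D$.

Given $(x,v)\in D$, let $\gamma$ attain the maximum in $X(v)$. Then $0\le x\le X(v)\le L(\gamma)$, so $(x,\gamma)\in S$. Moreover,
$$\|v-\gamma\|^2\le\operatorname{dist}(v,G)^2+\varepsilon L(\gamma)\le n\eta^2/4+\eta^2/2\le n\eta^2.\qquad∎$$

*Proof of Theorem 3(2).* First suppose that $m=2$, or that $J<1$. Then $\Phi(K,R)=O(K/R)$. The segment from $e_1$ to $e_2$ is the PF of a linear program. On it, the optimal FD of $k$ points is the length divided by $2k$, so at least $K/R$ points are needed.

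Now let $m\ge3$ and $J\ge1$, and let $\mathcal T$ be the PF of (1). We identify points of $D$ with their lifts to $\mathcal T$. For $i\in\mathcal J$, use the weights
$$w^{(i)}=\big(2^{-|i|},\ b^{i_1+1},\dots,b^{i_n+1},\ \delta\big),$$
where $\delta>0$ is so small that the weighted range of $z$ on $\mathcal T$ is at most 1.

**Part 1: each scale has a good $K$-point design.** Tile $\mathbb R\times\mathbb R^n$ by the half-open grid boxes with sides
$$2^{|i|},\ b^{-i_1-1},\dots,b^{-i_n-1}$$
and a corner at the origin. The number of boxes meeting the base $\{0\}\times\Omega$ is at most
$$(5Jb^{2J})^n\le b^{3nJ}\le K/2.$$

The roots of comb $j$ occupy at most $\prod_kb^{\min(j_k,i_k+1)}$ boxes. The number of further boxes that its teeth meet is therefore at most
$$\frac{L_j}{2^{|i|}}\prod_kb^{\min(j_k,i_k+1)}=M\prod_k2^{j_k-i_k}\,b^{\min(0,\,i_k+1-j_k)} .$$
Summing the $k$th factor over all integers $j_k$ gives
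$$4+2\sum_{l\ge1}(2/b)^l\le6.$$
So all the teeth together add at most $6^nM=K/2$ boxes, and $S$ meets at most $K$ boxes.

Choose a point of $S$ in each of them. In the $(x,v)$ coordinates, each box has weighted diameter $\sqrt{n+1}$. By Lemma 9, each point of $D$ is within weighted distance $\sqrt n$ of $S$. Thus
$$d_{w^{(i)}}(K)\le\sqrt{(\sqrt n+\sqrt{n+1})^2+1}\le2\sqrt m.\tag{3}$$

**Part 2: one design must pay for every comb.** Let $\mathbb Y$ be $(K,R)$-scale-free. By (3), $\mathrm{FD}_{w^{(j)}}(\mathbb Y)<b/2$ for every $j\in\mathcal J$.

On each of the $b^{|j|}$ teeth of comb $j$, mark the points whose $x$-coordinate is a multiple of $b2^{|j|}$. The number of marks is at least
$$b^{|j|}\frac{L_j}{b2^{|j|}}=\frac Mb .$$
Their mutual $\rho_{w^{(j)}}$-distances are at least $b$. Each mark thus needs its own design point at distance less than $b/2$.

These design points have $v\in2j+(-\frac12,\frac32)^n$, and these cubes are disjoint for different $j$. Therefore
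$$|\mathbb Y|\ge J^nM/b\ge c_m\Phi(K,R),\tag{4}$$
where we used $b=\Theta(R)$ and $J\ge\max\{1,\log(K/2)/(6n\log b)\}$. ∎

### A.4 Designs with $K$ points (Corollary 4)

Fix $a>0$ and put $R=a\Psi(K)$. For large $K$ we have $1\le R\le K$, and
$$\frac{\Phi(K,R)}{K}\longrightarrow\frac1{a(m-2)^{m-2}} .$$
Taking $a$ large proves part 1. Taking $a$ small makes the bound (4) exceed $2K$ for all large $K$, which proves part 2. Keep this small $a$.

For part 3, we choose $K_1<K_2<\cdots$ inductively and place the corresponding skeletons on one base. Let $A_g$ be 1 plus the total length of the teeth placed before stage $g$. Take the skeleton for $K_g$ and $R_g=a\Psi(K_g)$, and rescale it by
$$v\mapsto \frac{v}{4J},\qquad x\mapsto \frac{A_g2^{-nJ}}{K_g}\,x .$$
Its base becomes $\{0\}\times[0,1]^n$, and its teeth have length at most $A_g2^{-nJ}$. Since $J\to\infty$ as $K_g\to\infty$, for $g\ge2$ we can make them shorter than $1/K_{g-1}$.

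The union of all stages is connected. It is compact because the tooth lengths tend to zero. Lifting it by $z=-x-\sum_kv_k$ gives a connected PF.

Consider the rescaled boxes of Appendix A.3 at stage $g$. Their $x$-sides are at least $A_g/K_g$. The stage-$g$ skeleton meets at most $K_g$ of them. The earlier teeth meet at most $K_g$ more. The later teeth stay inside boxes that meet the base.

Thus (3) holds for the rescaled weights, with budget $2K_g$. The marking argument is unchanged. Every $(2K_g,R_g)$-scale-free design therefore has more than $2K_g$ points. Since $\Psi(2K_g)/\Psi(K_g)\to1$, part 3 follows. ∎

### A.5 Biobjective PFs (Theorem 5)

A one-point PF is trivial, so rescale both projections to $[0,1]$. Put $\xi(y)=y_1-y_2$. Non-dominance gives $\|y-y'\|_1=|\xi(y)-\xi(y')|$ on $\mathcal T$.

The set $\xi(\mathcal T)$ is an interval of length at most 2. Divide it into $K$ equal parts and take the preimages of the midpoints. This design has $\mathrm{FD}_w\le\max(w_1,w_2)/K$. Projecting onto each axis gives $d_w(K)\ge\max(w_1,w_2)/(2K)$, so the design is $(K,2)$-scale-free.

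For sharpness, let $K$ be odd and take the polygonal PF through $(0,1)$, $(\delta,\delta)$ and $(1,0)$. By symmetry, we may assume that at most $(K-1)/2$ design points have $y_1>\delta$.

Let $r$ be the FD of the design for $w=(1,\delta)$. Covering the first coordinates in $[\delta,1]$ requires $1-\delta\le r+(K-1)r$. On the other hand, $d_w(K)\le1/(2K)+\delta$. The resulting lower bound on $r/d_w(K)$ tends to 2 as $\delta\to0$. ∎

### A.6 The lower bound on disconnected PFs (Theorem 6(1))

For integer vectors $p,u$, the *view* of $u$ from $p$ is obtained by replacing each entry $u_i>p_i$ by the symbol $*$. For a finite set $P$, let $V(P)$ be the largest number of distinct views of its points from one $p\in P$.

For an integer $a\ge1$, put $P_0=[a]$ and
$$P_{k+1}=\{(p+l\Delta\mathbf 1,\ p'-l\Delta\mathbf 1):p,p'\in P_k,\ l\in[a]\},$$
where the integer $\Delta$ exceeds every difference between entries of $P_k$. Then $P_k\subset\mathbb Z^{2^k}$ and $|P_k|=a^{2^{k+1}-1}$.

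From a point with index $l$, the points with the same index have at most $V(P_k)^2$ views. For any other index, one half of the view consists entirely of $*$, so there are at most $|P_k|$ views. Hence
$$V(P_{k+1})\le V(P_k)^2+a^{2^{k+1}}.$$
By induction, $V(P_k)\le\kappa_ka^{2^k}$, where $\kappa_0=1$ and $\kappa_{k+1}=\kappa_k^2+1$.

Write $d=2^k$ and take $a=\lfloor(K/\kappa_k)^{1/d}\rfloor$. If $a=0$, then $K$ is bounded and the claim is trivial. Otherwise $P=P_k$ satisfies $V(P)\le K$ and $|P|\ge c_mK^{2-1/d}$.

Choose $\Lambda>2R\sqrt m$ and map $u\in P$ to
$$y(u)=\Big(\Lambda^{-u_1},\dots,\Lambda^{-u_d},0,\dots,0,-\sum_i\Lambda^{-u_i}\Big)\in\mathbb R^m .$$
These vectors have coordinate sum zero, so they form a PF.

Fix $p\in P$. Put $w_i=\Lambda^{p_i}$ for $i\le d$, and take the other weights sufficiently small. Points with the same view from $p$ are within distance $\sqrt m/\Lambda$ of each other. Thus $R\,d_w(K)<1/2$.

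Every $u\ne p$ has $\rho_w(y(u),y(p))\ge1-1/\Lambda\ge1/2$. A $(K,R)$-scale-free design must therefore contain $y(p)$, for every $p\in P$. ∎

### A.7 The upper bounds on arbitrary PFs (Theorem 6(2) and (3))

If $|\mathcal T|\le K$, take $\mathbb Y=\mathcal T$. Otherwise $d_w(K)>0$ for all $w$. Rescale so that $\mathcal T\subset[0,1)^m$. In this subsection, cells are half-open, so each level $s$ partitions $\mathcal T$ into at most $N(s)$ classes.

The levels with $N(s)\le B$ induce only finitely many partitions. Indeed, in each coordinate they give a chain of refinements with at most $B$ classes.

Let $\mathbb Y\subset\mathcal T$ be an inclusion-minimal finite set that meets every class of these partitions. By Lemma 7, it is $(K,1)$-scale-free. By minimality, each $p\in\mathbb Y$ has a level $s(p)$ with $N(s(p))\le B$ such that **$p$ is the only point of $\mathbb Y$ in its $s(p)$-cell**.

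*Proof of part 2.* Every sequence of $l^2+1$ real numbers has a weakly monotone subsequence of length $l+1$ [15]. Apply this once in each coordinate of the levels. Among any $\nu=2^{2^m}+1$ points of $\mathbb Y$, we find three whose levels are monotone in every coordinate. Calling the middle one $p$, we have
$$s(p)\le\max\{s(p'),s(p'')\}\quad\text{coordinatewise}.\tag{5}$$

We may assume $|\mathbb Y|\ge\nu$. Averaging over $\nu$-subsets shows that at least a fraction $\nu^{-3}$ of the ordered triples of distinct points satisfy (5). So some pair $p',p''$ satisfies (5) with at least $(|\mathbb Y|-2)/\nu^3$ points $p$.

These points lie in distinct cells of level $\max\{s(p'),s(p'')\}$. Each such cell is the intersection of an occupied $s(p')$-cell and an occupied $s(p'')$-cell. Hence $|\mathbb Y|\le\nu^3B^2+2$. ∎

Now let $m=3$. A *$k$-slab of level $l$* is a nonempty set $\{y\in\mathbb Y:y_k\in E\}$, where $E$ is a half-open dyadic interval of length $2^{-l}$. Let $\mathcal F_k$ be the family of distinct $k$-slabs with levels from $0$ to $\max_ps_k(p)$.

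Any two members of $\mathcal F_k$ are nested or disjoint. Each member is a union of minimal members, of which there are at most $B$. Thus $|\mathcal F_k|\le2B$.

Let $I_k(p)$ be the $k$-slab of level $s_k(p)$ that contains $p$. Then
$$I_1(p)\cap I_2(p)\cap I_3(p)=\{p\}.\tag{6}$$

**Lemma 10.** *Let $p^{(1)},\dots,p^{(n)}\in\mathbb Y$. For each $a$, choose slabs $U_a\supset I_1(p^{(a)})$ in $\mathcal F_1$ and $W_a\supset I_2(p^{(a)})$ in $\mathcal F_2$, using at most $\mu$ distinct slabs from each family. If $p^{(a)}\notin U_{a'}\cap W_{a'}$ whenever $a<a'$, then $n\le12\mu\sqrt B$.*

*Proof.* We may take $\mu$ to be an integer. Order the chosen slabs of each family by the least level at which they occur. The pairs $(U_a,W_a)$ are distinct, so they become $n$ points of $[\mu]^2$.

Fix $c$, and consider the indices $a$ whose pair is coordinatewise at most the pair of $c$. For these, $U_a$ and $W_a$ occur at levels at most $s_1(p^{(c)})$ and $s_2(p^{(c)})$. So $U_a\cap W_a$ is the trace on $\mathbb Y$ of a union of $s(p^{(c)})$-cells. By the hypothesis, the corresponding points $p^{(a)}$ lie in distinct cells. There are thus at most $B$ such indices.

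If $\mu\le\sqrt B$, then $n\le\mu^2\le\mu\sqrt B$. Otherwise, cut $[\mu]^2$ into $g\times g$ blocks with sides at most $\sqrt B$, where $g\le3\mu/\sqrt B$. There are fewer than $2g$ increasing diagonals of blocks.

On each diagonal, the highest nonempty block has at most $B$ points. The lower blocks lie coordinatewise below any one of those points, so together they also have at most $B$. Hence $n\le4gB\le12\mu\sqrt B$. ∎

*Proof of part 3.* Call $p$ *exposed* if, for some $k$, it has the smallest or the largest $k$th coordinate in $\bigcap_{l\ne k}I_l(p)$. By (6), it is then the unique such extreme point. Call the other points *hidden*.

**Step 1: exposed points.** Take the points that are smallest for $k=3$, and sort them by increasing third coordinate. Lemma 10 applies to their own slabs, with $\mu=2B$. The other five cases are symmetric. So there are $O(B^{3/2})$ exposed points.

**Step 2: crossing slabs.** We claim that hidden points $p,p'$ satisfy
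$$I_1(p)\supset I_1(p')\ \text{ and }\ I_2(p)\subset I_2(p')\quad\Longrightarrow\quad I_3(p)\cap I_3(p')\ne\emptyset,\tag{7}$$
where the inclusions need not be strict.

Suppose instead that $I_3(p)$ lies entirely below $I_3(p')$ in the third coordinate. Since $p$ is hidden, (6) gives a point $u\in I_2(p)\cap I_3(p)$ whose first coordinate is below all of $I_1(p)$. Likewise, some $u'\in I_1(p')\cap I_3(p')$ has its second coordinate above all of $I_2(p')$. Then $u<u'$ in all three coordinates, contradicting non-dominance. If $I_3(p)$ lies above $I_3(p')$, reverse all the directions.

**Step 3: chains.** View $\mathcal F_k$ as a forest under inclusion. Partition it into chains by joining each nonminimal slab to a child with the most descendants [16]. The *rank* of a chain is the number of other chains on the path from its top to the root. Ranks are at most $\log2B$. Distinct chains of equal rank have disjoint top slabs.

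At the cost of a factor $(1+\log2B)^3$, it suffices to count the hidden points for which the chains of $I_1(p),I_2(p),I_3(p)$ have three prescribed ranks. Group these points by the pair of chains $(H_1,H_2)$ containing $I_1(p)$ and $I_2(p)$. The intersections of the two top slabs are disjoint for different groups.

Each family has at most $2B/\lambda$ chains with at least $\lambda$ members. Apply Lemma 10 to the top slabs, with one point from each group. It shows that at most $24B^{3/2}/\lambda$ groups have $\min(|H_1|,|H_2|)\ge\lambda$. Summing over $1\le\lambda\le2B$ gives
$$\sum_{\text{groups}}\min(|H_1|,|H_2|)=O(B^{3/2}\log B).\tag{8}$$

**Step 4: ordering a group.** Within a group, write $p\prec p'$ if $I_1(p)\supsetneq I_1(p')$ and $I_2(p)\supsetneq I_2(p')$. Join two points by an edge if they are incomparable. By (7), the third slabs of adjacent points intersect. Their ranks agree, so all third slabs in a connected component lie in one chain.

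A point outside a component is comparable with every point of that component, and it cannot lie between two incomparable points. It is thus above the whole component or below it. Hence the components are linearly ordered by $\prec$, and there are at most $\min(|H_1|,|H_2|)$ of them.

List the components in this order. List the points of each component by increasing third slab, and call its last point $p^*$. Suppose that $p$ precedes $p'$ and is not the last point of its component.

- If $p'$ is in the same component, then $p\in I_3(p')$. By (6), $p\notin I_1(p')\cap I_2(p')$.
- If $p'$ is in a later component, then $I_1(p')\cap I_2(p')\subset I_1(p^*)\cap I_2(p^*)$, where $p^*$ ends the component of $p$. By the first case, this set does not contain $p$.

Delete every $p^*$ and concatenate the lists of all groups. Since different groups have disjoint intersections of top slabs, Lemma 10 applies to the whole list. It bounds the remaining points by $24B^{3/2}$, and (8) bounds the deleted ones.

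Summing over the choices of ranks and adding the exposed points gives
$$|\mathbb Y|=O(B^{3/2}\log^4B)=O(K^{3/2}\log^42K).\qquad∎$$
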